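# Breiman's forests and their kernel versions can have different limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel version of a random forest (KeRF) pools the observations in the leaves that contain a query point, instead of averaging the leaf means. Scornet (2016) proved that, for nonnegative responses and leaves of at most $b$ points, the forest is at most $b$ times its KeRF. We show that, for CART trees, this bound cannot be improved to an asymptotic equivalence. In dimension one and for every $b\ge2$, we give a regression model with bounded, skewed noise having a density, in which the subsampled forest is consistent and the ratio exceeds $2b/3$ with probability tending to one. For binary responses, when pure nodes are left unsplit, the ratio can be arbitrarily large. In every dimension, if the covariates are uniform and the success probability is everywhere of order $p$, the subsampled forest is of order $p$ and its KeRF is of order $p^2$. The upper bound on the KeRF also holds without subsampling, for any number of trees and any design with atomless marginals. For subsampled trees grown to purity in dimension one, we compute the limit of the KeRF exactly.

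*Index Terms* — Random forests, KeRF, CART, proximity, inconsistency, rare events.

*Mathematics Subject Classification*: 62G08, 62G20.

## 1 Introduction

A random forest defines a similarity between points, namely the proportion of its trees in which they share a leaf. The idea of reading the forest as a kernel estimate built on this similarity goes back to Breiman (2000) and Geurts et al. (2006). Olson and Wyner (2018) use it to interpret the class probabilities that forests return.

Scornet (2016) studies the resulting estimate under the name KeRF. He bounds its distance to the forest in terms of the smallest and largest leaf sizes. For the forests of Breiman (2001) with one to five points per leaf, and nonnegative responses, his bound allows the forest to be five times the KeRF. In his simulations, however, the two have almost the same risk. One may therefore hope that the bound is an artefact of a worst-case argument, and that the two estimates merge on large independent samples.

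The later theory of KeRF that we know of concerns partitions built without the responses (Arnould et al., 2023; Iakovidis and Arcozzi, 2024; Clemens-Sewall and O'Reilly, 2026). Three works come closer to our question. Rhodes et al. (2023) observe empirically that predictions weighted by the usual proximities do not reproduce those of the forest, and they propose weights that do. Bettinger and Portier (2026) ask for rates of convergence of a bootstrap KeRF with small leaves and response-dependent splits. Chetverikov et al. (2026) prove that, with one covariate, a fixed node size and the full bootstrap, the forest itself is inconsistent because its variance does not vanish. They also give an example in which that forest is asymptotically biased. Subsampling removes the variance, so their result leaves the comparison of the two estimates open.

We show that the two estimates need not merge. CART tends to put unusual responses in small leaves, and the KeRF gives small leaves little weight. The resulting bias persists as the sample grows, even in models where the forest made of the same trees is consistent. In particular, Scornet's upper bound on the ratio is sharp up to a factor $3/2$. For sampling without replacement and a fixed node size $b\ge 2$, the KeRF has no rate of convergence over Lipschitz regression functions with bounded independent noise.

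Section 2 defines the algorithm. Section 3 treats dimension one, where the constants can be computed. Section 4 deals with rare binary events in arbitrary dimension. All proofs are in Section 5.

## 2 Notations and definitions

### 2.1 Trees

Let $(\mathbf X_1,Y_1),\dots,(\mathbf X_n,Y_n)$ and $(\mathbf X,Y)$ be independent and identically distributed in $[0,1]^d\times\mathbb R$. We write $\mu$ for the law of $\mathbf X$ and $m(\mathbf x)=\mathbb E[Y\mid\mathbf X=\mathbf x]$. The coordinates of $\mathbf X$ are always assumed to have no atoms.

Each tree is grown on $s\le n$ observations drawn without replacement, so that $s=n$ means no resampling. A node is a leaf if it contains at most $b$ of these observations, or if it is *pure*, that is, if their responses are all equal. The *node size* $b\ge1$ is fixed.

At any other node, $\texttt{mtry}\in\{1,\dots,d\}$ coordinates are drawn at random. Let $y_1,\dots,y_L$ be the responses of the node, ordered along one of these coordinates, and let $\bar y$ be their mean. Cutting midway between observations $j$ and $j+1$ reduces the sum of squares by
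$$\Delta_j=\frac{L\,T_j^2}{j(L-j)},\qquad T_j=\sum_{i\le j}(y_i-\bar y).\tag{1}$$
CART maximizes $\Delta_j$ over $j$ and over the drawn coordinates, breaking ties uniformly at random. We call observations $j$ and $j+1$ *adjacent* to the cut.

### 2.2 Forest and KeRF estimates

Let $\Theta$ denote the randomness of a tree. Let $N(\mathbf x,\Theta)$ be the number of its $s$ observations in the leaf containing $\mathbf x$, and $S(\mathbf x,\Theta)$ the sum of their responses. With $M$ independent trees, the forest and the KeRF are
$$m_{M,n}(\mathbf x)=\frac1M\sum_{j=1}^M\frac{S(\mathbf x,\Theta_j)}{N(\mathbf x,\Theta_j)},\qquad \widetilde m_{M,n}(\mathbf x)=\frac{\sum_{j=1}^M S(\mathbf x,\Theta_j)}{\sum_{j=1}^M N(\mathbf x,\Theta_j)}.$$
For $M=\infty$, averages over trees become expectations over $\Theta$. In both estimates, a tree uses only the observations on which it was grown. This is the convention under which Breiman's leaves contain at most $b$ points.

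Proposition 3 of Scornet (2016) implies that, if $Y\ge0$ and all leaves contain between $1$ and $b$ points, then
$$\left|\frac{m_{M,n}(\mathbf x)}{\widetilde m_{M,n}(\mathbf x)}-1\right|\le b-1.\tag{2}$$

Most of our results use the following regime, which removes the variance of both estimates.

**(H1)** *As $n\to\infty$, one has $s\to\infty$, $s/n\to0$, and either $M\to\infty$ or $M=\infty$.*

## 3 The two limits in dimension one

**Continuous responses.** We begin with an ordinary regression model.

**(H2)** *One has $d=1$ and $Y=g(X)+\xi$, where $X$ is uniform on $[0,1]$, $g$ is continuous, and $\xi$ is bounded, has a density, and is independent of $X$.*

Under (H2) the responses are almost surely distinct, so every leaf has between $1$ and $b$ points. Set
$$\nu_b=\frac{b(2b+1)}{3(b+2)}+\frac{b+1}{2b+1}+\sum_{L=b+1}^{2b-1}\frac{2\lceil L^2/2\rceil}{L(L+1)(L+2)}.\tag{3}$$
For example, $\nu_2=8/5$ and $\nu_5=3.5425\ldots$ We shall check that $\nu_b>2b/3$ for every $b$.

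**Theorem 3.1.** *Assume (H1) and (H2). Let $b\ge2$ and $x\in(0,1)$.*

*(i) The forest is consistent: $\mathbb E[m_{M,n}(x)-m(x)]^2\to0$.*

*(ii) For every $\delta>0$ there is an integer $\lambda$, depending only on $b$ and $\delta$, with the following property. If $\xi=(\lambda+1)U^\lambda$, with $U$ uniform on $[0,1]$, then $m=g+1$ and*
$$\mathbb P\Big[\Big|\widetilde m_{M,n}(x)-g(x)-\frac1{\nu_b}\Big|>\delta\Big]\to0 .$$

Thus a single noise distribution shifts the KeRF by about $1-1/\nu_b$, at every interior point and for every continuous regression function.

Taking $g=0$ gives $Y\ge0$, and the ratio in (2) is then as close to $\nu_b$ as we wish, with probability tending to one. Hence the constant $b-1$ in (2) cannot be replaced by anything smaller than $\nu_b-1$, even asymptotically and for a fixed distribution. For the usual value $b=5$, the bound is $4$, and no bound below $2.54$ is valid.

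**Binary responses.** When $Y\in\{0,1\}$, pure leaves may contain more than $b$ points. Splitting them further would leave the forest unchanged, and implementations such as scikit-learn do not split them. The KeRF is sensitive to this choice.

**Theorem 3.2.** *Assume (H1), with $d=1$, $b=1$, $X$ uniform, $Y\in\{0,1\}$ and $m$ continuous. If $x\in(0,1)$ and $0<m(x)<1$, then, in probability,*
$$m_{M,n}(x)\to m(x),\qquad \widetilde m_{M,n}(x)\to\Phi(m(x)),\qquad\text{where }\ \Phi(p)=\frac{p^2(1+p)}{2-5p(1-p)}.$$

Here the forest is the bagged nearest neighbour estimate, whose consistency is known (Biau and Devroye, 2010). The new statement is the second limit. On $(0,1)$, the equality $\Phi(p)=p$ holds only at $p=1/2$. A probability of $10\%$ is estimated as $0.71\%$, and $\Phi(p)\sim p^2/2$ as $p\to0$.

## 4 Rare events in arbitrary dimension

In dimension one, trees grown to purity have an explicit partition. We have no such description for $d\ge2$, but the squaring of small probabilities can still be proved.

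**(H3)** *One has $Y\in\{0,1\}$ and $m\le p$ on $[0,1]^d$, for some $p\in(0,1/2]$.*

Our first bound is non-asymptotic and does not require (H1).

**Theorem 4.1.** *Assume (H3) and $1/p\le s\le n$. There is a constant $C$, depending only on $d$ and $b$, such that for all $M\le\infty$, all $\texttt{mtry}$ and all $t>0$,*
$$\mathbb P\big[\widetilde m_{M,n}(\mathbf X)>t\,p^2\big]\le\frac{C}{\sqrt t}.$$

Suppose in addition that $m\ge p/2$ and $p\le1/(16C^2)$. Taking $t=1/(4p)$ gives
$$\mathbb E\big[\widetilde m_{M,n}(\mathbf X)-m(\mathbf X)\big]^2\ge p^2/32 .$$
No choice of the number of trees, of $\texttt{mtry}$, or of a subsample size $s\ge1/p$ makes the KeRF consistent in this case. The theorem includes $b=1$ and $s=n$, the tuning used for Breiman's forests in the experiments of Scornet (2016).

The next result shows that $p^2$ is the exact order, and that the loss comes from pooling the leaves: the forest of the same trees has the correct order.

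**Theorem 4.2.** *Assume (H1) and (H3), with $\mathbf X$ uniform on $[0,1]^d$ and $m\ge p/2$. For every $\gamma>0$ there is a constant $K$, depending only on $d$, $b$ and $\gamma$, such that*
$$\liminf_{n\to\infty}\ \mathbb P\Big[\frac pK\le m_{M,n}(\mathbf X)\le Kp\ \text{ and }\ \frac{p^2}K\le\widetilde m_{M,n}(\mathbf X)\le Kp^2\Big]\ge1-\gamma .$$

The proofs use only one property of the CART criterion: every optimal cut separates a $0$ from an adjacent $1$. Fayyad and Irani (1992) established this boundary property for the entropy criterion.

The difficulty is that typical leaves contain a bounded number of observations. A uniform bound over rectangles loses a factor $\log s$ and therefore says nothing about them. We instead count whole partitions and use a ghost sample, in the manner of Lugosi and Nobel (1996). Describing each cut relative to a nearby $1$ brings the cost down to a constant per positive response. The underlying fact, that only exponentially many recursive partitions have their cuts through prescribed points, appears in Ackerman et al. (2006).

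Our results have three limitations. The examples all use asymmetric noise, and they do not settle the Gaussian case. The results for $d\ge2$ rely on pure nodes being left unsplit. Sampling with replacement is not treated.

## 5 Proofs

We drop $\Theta$ from the notation when a single tree is considered. Its $s$ observations are independent copies of $(\mathbf X,Y)$.

**Lemma 1.** *Let $Z$ be one of $N(\mathbf x)$, $S(\mathbf x)$ and $S(\mathbf x)/N(\mathbf x)$, and let $\bar Z$ be its average over the $M$ trees. Then*
$$\mathbb E[\bar Z-\mathbb EZ]^2\le\Big(\frac sn+\frac1M\Big)\mathbb EZ^2 .$$

*Proof.* Given the data, $\bar Z$ has mean $\mathbb E_\Theta Z$ and variance at most $\mathbb E_\Theta Z^2/M$. Moreover, $\mathbb E_\Theta Z$ is a $U$-statistic of order $s$. The variance of such a statistic is at most $s/n$ times the variance of its kernel (Hoeffding, 1948). ∎

The second lemma is a quantitative form of the boundary property.

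**Lemma 2.** *Suppose that $y_1,\dots,y_L$ are not all equal and that $j$ maximizes (1). Put $k=\min(j,L-j)$. Then $y_j\ne y_{j+1}$ and, for $1\le i<L$,*
$$|y_i-y_{i+1}|\le16\,(k+1+|i-j|)^2\,|y_j-y_{j+1}| .$$

*Proof.* Let $\varphi(t)=\sqrt{t(L-t)/L}$ and $c=\sqrt{\Delta_j}>0$. Then $|T_i|\le c\varphi(i)$ for $0\le i\le L$. After changing all signs if necessary, $T_j=c\varphi(j)$.

Direct computation gives $\varphi''=-1/(4\varphi^3)$ and $\varphi(t)^2\le k+|t-j|$. Therefore
$$y_j-y_{j+1}=2T_j-T_{j-1}-T_{j+1}\ge c\big(2\varphi(j)-\varphi(j-1)-\varphi(j+1)\big)\ge\frac{c}{4(k+1)^{3/2}} .$$
On the other hand, $|y_i-y_{i+1}|=|2T_i-T_{i-1}-T_{i+1}|\le4c\sqrt{k+1+|i-j|}$. ∎

### 5.1 Proofs of the results of Section 3

**A common reduction.** Let $Q_u$ be the law of $Y$ given $X=u$. In both theorems,
$$\omega(h)=\sup_{|u-x|\le h}\|Q_u-Q_x\|_{\rm TV}\to0\qquad(h\to0).$$
Under (H2), this follows from the continuity of translations in $L^1$.

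Choose $h=h_s\to0$ such that $sh\to\infty$ and $sh\,\omega(h)\to0$. Replace $Q_u$ by $Q_x$ in the window $|u-x|\le h$. This changes the law of the subsample by at most $2sh\,\omega(h)$ in total variation. We may thus use the modified model to find limits in law, and limits of expectations of bounded statistics.

Condition on the observations outside the window and on the number $W$ inside it. Note that $W\to\infty$ in probability. Index all observations from left to right so that those in the window have indices $1,\dots,W$. Their responses $y_1,\dots,y_W$ are independent with law $Q_x$, and independent of their positions. The way the tree divides the indices depends only on the ordered responses and on the tie-breaking.

Since cuts are at midpoints, $x$ lies in the leaf of its nearest neighbour. Call its index $I$. Each other point of the window lies to the left of $x$ with probability $1/2$, independently. Hence $I-1$ is binomial with parameters $W-1$ and $1/2$, and *$I$ is independent of the ordered responses and of the division of the indices*.

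Let $\pi_i$, $i\in\mathbb Z$, be the conditional probability that $I=i$, and put $\pi^*=\max_i\pi_i$. By unimodality,
$$\sum_i|\pi_{i+1}-\pi_i|\le2\pi^*,\qquad\text{and}\qquad\pi^*\to0\ \text{ in probability}.\tag{4}$$
Also, for each fixed $J$, the indices $I-J,\dots,I+J$ belong to the window with probability tending to one.

**Proof of Theorem 3.1 (i).** Let $\bar y_i$ and $\bar\pi_i$ be the averages of $y$ and $\pi$ over the leaf of $i$. By the independence of $I$,
$$\mathbb E\frac{S(x)}{N(x)}=\mathbb E\sum_i\pi_i\bar y_i+o(1)=\mathbb E\sum_i\bar\pi_iy_i+o(1).$$
Leaves are blocks of at most $b$ consecutive indices, so (4) gives $\sum_i|\bar\pi_i-\pi_i|\le2b\pi^*$. The responses are bounded, and $\sum_i\pi_iy_i$ has conditional mean $m(x)$. Thus $\mathbb E[S(x)/N(x)]\to m(x)$, and Lemma 1 concludes the proof. ∎

**Proof of Theorem 3.1 (ii).** The tree is unchanged if each response $Y$ is replaced by $(Y-g(x))/(\lambda+1)$. We make this change, so that $y_i=U_i^\lambda$ in the window, with independent uniform $U_i$. Ties in (1) have probability zero.

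Write $u\approx v$ when $\lim_{\lambda\to\infty}\limsup_{s\to\infty}|u-v|=0$. By Lemma 1, it suffices to prove that
$$(\lambda+1)\,\mathbb ES(x)\approx1\qquad\text{and}\qquad\mathbb EN(x)\approx\nu_b.\tag{5}$$
After $s\to\infty$, none of the bounds below depends on $g$ or $x$.

*Step 1: the position of the cuts.* Call a cut *central* if both children contain at least $\lambda^2$ observations. Given two central cuts, one of them is not interior to the node of the other, so they are at least $\lambda^2$ indices apart. By (4), a set of indices with this spacing has $\pi$-mass at most $\lambda^{-2}+2\pi^*$. Hence, for fixed $J$,
$$\limsup_{s\to\infty}\mathbb P\big[\text{a central cut falls inside }\{I-J,\dots,I+J\}\big]\le2J\lambda^{-2}.\tag{6}$$

Call a block of consecutive indices of the window *separated* if any two of its responses differ by a factor of at least $\lambda^5$. Since $\lambda^{5/\lambda}\to1$, a given block of fixed length is separated with probability tending to one as $\lambda\to\infty$. For fixed $J$ and $\lambda$ large enough, we have the following fact.

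> $(\star)$ Suppose that a node contains a separated block of length at most $J$, and that its cut falls inside this block and is not central. Then the cut is adjacent to the largest response of the block.

To see this, let $y^*$ be the largest response. It differs from a neighbour in the block by at least $y^*/2$. If the cut were not adjacent to it, Lemma 2 would give $y^*/2\le16(\lambda^2+J)^2\lambda^{-5}y^*$. This is false for large $\lambda$.

*Step 2: the numerator.* The response $y_I$ always contributes to $S(x)$, and its mean is $1/(\lambda+1)$. For $0<|k|<b$, let $E_k$ be the event that $\{I-b,\dots,I+b\}$ is separated, with its maximum at $I+k$.

Suppose that $E_k$ holds and that $I$ and $I+k$ share a leaf. Consider the cut bounding this leaf on the side of $I$ opposite to $I+k$. It falls inside the block, it was made in a node containing $I+k$, and it is not adjacent to $I+k$. By $(\star)$, applied to the part of the block in that node, the cut is central. Using (6) and $y_i\le1$, we get
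$$\limsup_{s\to\infty}\big|(\lambda+1)\mathbb ES(x)-1\big|\le\sum_{0<|k|<b}\Big((\lambda+1)\,\mathbb E\big[U_{I+k}^\lambda\mathbf 1_{E_k^c}\big]+\frac{2b(\lambda+1)}{\lambda^2}\Big),$$
where the expectations on the right are over $2b+1$ independent uniform variables.

The first term in the sum is the probability of $E_k^c$ when $U_{I+k}$ is given the density $(\lambda+1)u^\lambda$. Under this density, $U_{I+k}\to1$ in probability, so the term tends to zero. This proves the first half of (5).

*Step 3: the tree on a block of fixed length.* Grow a tree on a separated block of fixed length $L>b$, with maximum $y^*$ at position $i$. As $\lambda\to\infty$,
$$\Delta_j/(y^*)^2\to1/a-1/L$$
uniformly over such blocks, where $a$ is the size of the child containing the maximum. For large $\lambda$, the cut therefore has $a=\min(i,L+1-i)$. If $a\le b$, this child is a leaf. Otherwise the next cut isolates the maximum, leaving two blocks of sizes $i-1$ and $L-i$. When $i=(L+1)/2$, both possible cuts lead to the same leaf sizes.

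Let $q_L$ be the expected sum of the squared leaf sizes under this rule, when the responses are in uniformly random order. Then $q_L=L^2$ for $0\le L\le b$. For $L>b$,
$$q_L=\frac2L\sum_{i<L}q_i+\tau_L,\qquad\tau_L=\frac1L\sum_{i=1}^L\kappa\big(\min(i,L+1-i)\big),$$
where $\kappa(a)=2a-1$ for $a\le b$ and $\kappa(a)=1$ for $a>b$. Thus $L\tau_L=\lceil L^2/2\rceil$ for $L<2b$, and $L\tau_L=L+2b(b-1)$ for $L\ge2b$.

This is a quicksort recurrence, and we solve it in the usual way. With $F_L=\sum_{i\le L}q_i$, it reads
$$\frac{F_L}{(L+1)(L+2)}=\frac{F_{L-1}}{L(L+1)}+\frac{\tau_L}{(L+1)(L+2)} .$$
Consequently,
$$\lim_{L\to\infty}\frac{q_L}L=\frac{2F_b}{(b+1)(b+2)}+\sum_{L>b}\frac{2\tau_L}{(L+1)(L+2)}=\nu_b.\tag{7}$$
The last equality holds because $F_b=b(b+1)(2b+1)/6$ and the terms with $L\ge2b$ add up to $(b+1)/(2b+1)$.

The first term of (3) equals $2b/3-1+2/(b+2)$. The second exceeds $1/2$, and each of the remaining $b-1$ terms is at least $1/(2b+4)$. Adding these gives $\nu_b>2b/3$.

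*Step 4: the denominator.* Fix $\eta\in(0,1)$, and call $i$ a *peak* if $U_i>1-\eta$. Let $B$ be the maximal block of non-peaks containing $I$, with $B=\emptyset$ if $I$ is a peak. In the limit $s\to\infty$,
$$\mathbb P[|B|=L]=L\eta^2(1-\eta)^L,\qquad L\ge1 .$$
In the same limit, given $|B|=L$, the variables $U_i$ of $B$ are independent and uniform on $[0,1-\eta]$. The position of $I$ in $B$ is uniform and independent of them.

Suppose that $b<|B|\le J-2$, that no central cut falls inside $B$, and that $B$ together with its two bordering peaks is separated. We claim that $B$ is a node of the tree. Indeed, the smallest node containing $B$ has its cut inside $B$. If this node were larger than $B$, it would contain a bordering peak. By $(\star)$ its cut would then be adjacent to a peak, which is impossible.

In this situation, $N(x)$ is the size of the leaf of $I$ in the tree grown on $B$ alone. By Step 3, the conditional mean of that size given $|B|=L$ tends to $q_L/L$ as $\lambda\to\infty$. We now use (6) and $N(x)\le b$, and then let $J\to\infty$, to obtain
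$$\limsup_{\lambda\to\infty}\limsup_{s\to\infty}\Big|\mathbb EN(x)-\sum_{L\ge1}L\eta^2(1-\eta)^L\,\frac{q_L}L\Big|\le b(\eta+b^2\eta^2).$$
The right side accounts for the event $|B|\le b$. Letting $\eta\to0$ and using (7) proves the second half of (5). ∎

**Proof of Theorem 3.2.** By Lemma 2, no cut separates two equal adjacent responses. Since all leaves are pure, they are exactly the maximal runs of equal responses.

Put $p=m(x)$ and $q=1-p$. By the common reduction, the responses around $I$ converge in law to independent Bernoulli$(p)$ variables. In this limit, the run through $I$ has mean length $(1+p)/q$ given $y_I=1$, and $(1+q)/p$ given $y_I=0$.

Next we check that $\mathbb EN(x)^2$ is bounded in the original model. Choose $\rho<1$ and a fixed interval around $x$ on which $\max(m,1-m)\le\rho$. For some $c>0$, this interval contains at least $cs$ observations on each side of $x$, except with probability exponentially small in $s$. Given such positions,
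$$\mathbb P[N(x)>2k]\le2\rho^k\qquad\text{for }k\le cs-1 .$$
As $N(x)\le s$, the second moment is bounded.

Uniform integrability now gives
$$\mathbb E\frac{S(x)}{N(x)}\to p,\qquad\mathbb ES(x)\to\frac{p(1+p)}q,\qquad\mathbb EN(x)\to\frac{p(1+p)}q+\frac{q(1+q)}p .$$
The theorem follows from Lemma 1 and the identity $p^2(1+p)+q^2(1+q)=2-5pq$. ∎

### 5.2 Proofs of the results of Section 4

From now on, (H3) holds and $ps\ge1$. We set $D=2d+1$. The letter $C$ denotes constants depending only on $d$ and $b$. We call an observation a *one* or a *zero* according to its response. Let $r$ be the number of ones in the subsample, so that $\mathbb Er\le ps$.

By Lemma 2, every cut is adjacent to a one and to a zero. An observation adjacent to a cut becomes extreme in its child, for that coordinate and on that side, and it remains so in later nodes. It is therefore adjacent to at most $2d$ cuts. In particular,
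$$\text{the tree has at most }2dr\text{ cuts.}\tag{8}$$

Let $P\subset[0,1]^d$ be a set of $n_0$ points, no two of which share a coordinate. A *leaf family* of $P$ is a collection of nonempty sets $P\cap A_1,\dots,P\cap A_\ell$, where the $A_i$ are distinct leaves of some tree with axis-parallel cuts.

**Lemma 3.** *(i) For $1\le\ell\le n_0$, there are at most $(11n_0/\ell)^{D\ell}$ leaf families with $\ell$ members.*

*(ii) Mark the points of $P$ independently, each with probability at most $\theta$. Let $\Lambda$ be the largest size of a leaf family in which every member has at least $k$ points, all marked. Then $\mathbb E\Lambda\le44\,n_0\,\theta^{k/D}$.*

*Proof.* (i) Keep only the cuts for which both children contain some $A_i$. This gives a tree with $\ell$ leaves, each containing one $A_i$. In each of these leaves, cut along the $2d$ faces of $A_i$ in a fixed order. The new tree has $D\ell$ leaves, possibly empty, and the $A_i$ are among them.

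The induced partition of $P$ is determined by the shape of the first tree, the coordinates of its cuts, and the numbers of points in the $D\ell$ leaves. Indeed, these data say how many points go to the left at every cut. The number of possibilities is at most
$$(4d)^\ell\binom{n_0+D\ell}{D\ell}\le\Big(\frac{4en_0}{\ell}\Big)^{D\ell}.$$

(ii) Put $u=11n_0\theta^{k/D}$. By (i), $\mathbb P[\Lambda\ge\ell]\le\min\{1,(u/\ell)^{D\ell}\}$. The terms with $\ell\le2u$ add up to at most $2u$. Every other term is at most $u2^{1-\ell}$. Hence $\mathbb E\Lambda\le4u$. ∎

The next lemma converts numbers of observations into $\mu$-mass, with no logarithmic loss.

**Lemma 4.** *Let $V$ be a union of $\ell$ leaves of the tree, selected in any measurable way from the tree and its subsample. Let $N(V)$ be the number of subsample points in $V$. Then*
$$\text{(i)}\quad\mathbb E\mu(V)\le C\Big(\frac{\mathbb EN(V)}s+\sqrt{\frac{\mathbb E\ell}s}\Big),\qquad\qquad\text{(ii)}\quad\mathbb E\mu(V)\le C\Big(\frac{\mathbb EN(V)}s+p\Big).$$

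*Proof.* Pair the $s$ real observations with $s$ independent ghost observations. For a subset $H$ of these $2s$ points, let $N(H)$ and $N'(H)$ count its real points and its ghosts. The expected number of ghosts in $V$ is $s\,\mathbb E\mu(V)$.

Let $\mathcal F$ be the $\sigma$-field generated by the $s$ unordered pairs. Given $\mathcal F$, independent fair coins decide which member of each pair is real. If $H$ is determined by $\mathcal F$, then
$$\mathbb E\big[(3/2)^{N'(H)}2^{-N(H)}\mid\mathcal F\big]\le1,$$
because each pair contributes a factor $1$ or $3/4$.

Now let $\mathcal F$ determine a countable list of sets, with weights of total at most one. Select from this list, in an arbitrary way, a set $H$ with weight $w$. Then $w(3/2)^{N'(H)}2^{-N(H)}$ has expectation at most one. By Jensen's inequality, for any event $\Omega$ on which the selection is defined,
$$\mathbb E\Big[\mathbf 1_\Omega\Big(N'(H)\log\tfrac32-N(H)\log2-\log\tfrac1w\Big)\Big]\le\mathbb P[\Omega]\log\frac1{\mathbb P[\Omega]}\le\sqrt{\mathbb P[\Omega]}.\tag{9}$$

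(i) List the unions of all leaf families of the $2s$ points. Give weight $2^{-k}(22s/k)^{-Dk}$ to each family with $k\ge1$ members. By Lemma 3, the total weight is at most one.

On $\Omega=\{\ell\ge1\}$, select the family formed by the leaves of $V$. Since $\ell\le s$, we have $\log(1/w)\le C\sqrt{s\ell}$. Also $\mathbb P[\Omega]\le\mathbb E\ell$. Inequality (9) now gives (i).

(ii) Call *anchors* the points with response $1$ among all $2s$ points. Their number $R$ is determined by $\mathcal F$, and $\mathbb ER\le2ps$. We describe the tree and $V$ by a code in two parts.

The first part records:

- the shape of the tree;
- for each cut, its coordinate and the side on which the adjacent real one lies;
- for each leaf, its number of anchors and whether it belongs to $V$.

By (8) there are at most $2dR$ cuts. The first part therefore takes at most
$$\sum_{c\le2dR}4^c(2d)^c\,2^{R+c}\,2^{c+1}\le C_0^{R+1}$$
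values, where $C_0$ depends only on $d$.

The second part records an offset $k_v\ge0$ for each cut $v$. Order the real and ghost points of the node along the coordinate of the cut. Then $k_v$ is the number of them lying strictly between the cut and the nearest anchor on the recorded side.

Given $\mathcal F$, the code determines the points of every node, starting from the root. Indeed, suppose that the child on the recorded side has $\alpha$ anchors. Counting from that end of the node, this child consists of all points up to the $\alpha$-th anchor, and the next $k_v$ points. The code thus determines the set $H$ formed by the points in $V$ together with all points counted by the offsets. To a code that cannot be decoded we assign the empty set.

A point counted by an offset lies strictly between two consecutive real points of the node, so it is a ghost. Hence $N(H)=N(V)$. In the child that receives this ghost, all real points lie on one side of it in that coordinate. It cannot be counted again for the same coordinate, and so
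$$\sum_vk_v\le d\,N'(H).$$

Put $\rho=(4/5)^{1/d}$ and give each code the weight $w=C_0^{-(R+1)}\prod_v(1-\rho)\rho^{k_v}$. These weights add up to at most one. For the true code,
$$\log\frac1w\le C(R+1)+N'(H)\log\tfrac54 .$$
Apply (9) with $\Omega$ the whole space. Since $ps\ge1$, it gives
$$\mathbb EN'(H)\,\log\tfrac65\le\mathbb EN(V)\log2+Cps .$$
Finally, $\mathbb EN'(H)\ge s\,\mathbb E\mu(V)$, which proves (ii). ∎

**Proof of Theorem 4.1.** Let $V_+$ be the union of the leaves that contain a one. Each of these leaves is pure or has at most $b$ points, so $N(V_+)\le br$. Lemma 4 (ii) gives
$$\mathbb E\mu(V_+)\le Cp.\tag{10}$$

Put $k_1=\max(b,2D)$. For $k>k_1$, let $\ell_k$ be the number of leaves with exactly $k$ ones, and $V_k$ their union. These leaves are pure. Conditioning on the covariates and applying Lemma 3 (ii), we get
$$\mathbb E\ell_k\le44\,s\,p^{k/D}.\tag{11}$$
Lemma 4 (i) then yields $\mathbb E\mu(V_k)\le Ckp^{k/(2D)}$. Since $p\le1/2$,
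$$\mathbb ES(\mathbf X)\le k_1\,\mathbb E\mu(V_+)+C\sum_{k>k_1}k^2p^{k/(2D)}\le Cp.\tag{12}$$

We turn to the denominator. By (8), the leaves with at most $u$ points contain at most $u(2dr+1)$ points in total. For $u\ge1$, Lemma 4 (ii) gives
$$\mathbb P[N(\mathbf X)\le u]\le Cup.\tag{13}$$
This also holds for $0<u<1$, since no leaf is empty.

Let $\bar S$ and $\bar N$ be the averages of $S(\mathbf X)$ and $N(\mathbf X)$ over the trees. If $\bar N\le u/2$, then at least half of the trees have $N(\mathbf X)\le u$. By (12), (13) and Markov's inequality, for every $\theta>0$,
$$\mathbb P\Big[\bar S>\frac p\theta\Big]+\mathbb P\Big[\bar N\le\frac\theta{2p}\Big]\le C\theta .$$
Outside these two events, $\widetilde m_{M,n}(\mathbf X)\le2p^2/\theta^2$. It remains to take $\theta=\sqrt{2/t}$. ∎

For Theorem 4.2 we need to know that few leaves have very small volume. We write $|A|$ for the Lebesgue measure of $A$.

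**Lemma 5.** *If $\mathbf X$ is uniform and $0<\varepsilon<1$, the expected number of leaves of volume at most $\varepsilon/s$ is at most $Cps/\log(1/\varepsilon)$.*

*Proof.* Condition on the responses and on the positions of the $r$ ones. The zeros are then independent, with a density bounded by $2$.

Define the *skeleton* of the tree by sliding each cut onto its adjacent one. The skeleton is determined by the shape of the tree, the coordinate and side of each cut, and the number of ones in each leaf. It therefore belongs to a list of at most $C_0^{r+1}$ skeletons that does not depend on the zeros.

Each node $A$ corresponds to a closed rectangle $\hat A$ of the skeleton, which contains the observations of $A$. Every side of $A$ is at least half as long as the corresponding side of $\hat A$. To see this, write the side of $A$ as $[\frac{u+v}2,\frac{u'+v'}2]$, where $u\le v\le u'\le v'$ are the coordinates of the observations adjacent to its two faces. At the boundary of the cube, take $u=v=0$ or $u'=v'=1$. This side has length at least $(v'-u)/2$, and the side of $\hat A$ lies in $[u,v']$.

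Consider a cut of a skeleton, made in the rectangle $\hat A$ at position $o$ along coordinate $j$. Let $\sigma$ be the product of the other side lengths of $\hat A$. Attach to this cut the slab
$$\big\{\mathbf z\in\hat A:\ \sigma\,|z_j-o|\le2^d\varepsilon/s\big\}.$$
The slabs of one skeleton have total volume at most $Cr\varepsilon/s$. If $Z$ is the number of zeros in their union, then $\mathbb E\varepsilon^{-Z}\le e^{Cr}$. Summing over the list and using Jensen's inequality,
$$\mathbb E\Big[\max_{\text{skeletons}}Z\Big]\le\frac{C(r+1)}{\log(1/\varepsilon)} .$$

Now take a leaf of volume at most $\varepsilon/s$. It is not the root. Let $\mathbf z$ be the zero adjacent to the cut of its parent. The leaf contains half of the gap at this cut, so its volume is at least $2^{-d}\sigma|z_j-o|$. Hence $\mathbf z$ lies in the corresponding slab. Each zero is adjacent to at most $2d$ cuts, and each cut creates at most two leaves. There are thus at most $4d\max Z$ such leaves. Taking expectations finishes the proof. ∎

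**Proof of Theorem 4.2.** We may assume that $\gamma<1$. The two upper bounds follow from Theorem 4.1 and from Markov's inequality, since $\mathbb Em_{M,n}(\mathbf X)\le\mathbb E\mu(V_+)\le Cp$ by (10). We prove the two lower bounds.

*Step 1: the forest.* Put $F(\mathbf x)=\mathbb P[\mathbf x\in V_+]$. We claim that there is $c=c(d,b,\gamma)>0$ such that
$$\int_GF\ge cp\qquad\text{for every Borel set }G\subset[0,1]^d\text{ with }|G|\ge\gamma.\tag{14}$$

We first extract from $G$ a large set of points around which $G$ fills a fixed fraction of every rectangle. The argument, one coordinate at a time, is classical in differentiation theory (see Solyanik, 1993). Let $\eta=\gamma/(4d)$ and $G_0=G$. Let $G_j$ be the set of points of $G_{j-1}$ such that $G_{j-1}$ fills at least a fraction $\eta$ of every segment of the cube through that point in direction $j$.

Any finite family of intervals has a subfamily with the same union that covers each point at most twice. Applying this on each line in direction $j$ shows that $|G_{j-1}\setminus G_j|\le2\eta$. Hence $|G_d|\ge\gamma/2$. By Fubini's theorem, $|A\cap G|\ge\eta^d|A|$ for every rectangle $A\subset[0,1]^d$ that meets $G_d$.

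Since $m\ge p/2$, the expected number of ones in $G_d$ is at least $\gamma ps/4$. We discard two groups of ones.

- First discard those in leaves with more than $k_0$ ones. By (11), their expected number is at most $\gamma ps/16$ if $k_0=k_0(d,b,\gamma)$ is large enough.
- Then discard those in the remaining leaves of volume at most $\varepsilon/s$. By Lemma 5, their expected number is at most $Ck_0ps/\log(1/\varepsilon)$. This is at most $\gamma ps/16$ if $\varepsilon=\varepsilon(d,b,\gamma)$ is small enough.

The ones left in $G_d$ occupy, in expectation, at least $\gamma ps/(8k_0)$ leaves. Each such leaf $A$ lies in $V_+$ and satisfies $|A\cap G|\ge\eta^d\varepsilon/s$. Therefore
$$\int_GF=\mathbb E|V_+\cap G|\ge\frac{\gamma\eta^d\varepsilon}{8k_0}\,p,$$
which is (14).

It follows from (14) that the set $\{F<cp\}$ has measure less than $\gamma$. A tree predicts at least $1/b$ on $V_+$, so $\mathbb Em_{M,n}(\mathbf x)\ge F(\mathbf x)/b$. By Lemma 1 and (H1),
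$$\limsup_{n\to\infty}\mathbb P\Big[m_{M,n}(\mathbf X)<\frac{cp}{2b}\Big]\le\gamma.\tag{15}$$

*Step 2: the KeRF.* We show that
$$\mathbb EN(\mathbf X)\le C/p.\tag{16}$$
On $V_+$ we have $N\le bS$, so by (12) these leaves contribute at most $Cp$. Leaves with fewer than $1/p$ points contribute at most $1/p$. For $k\ge1$, let $\ell_k'$ be the number of leaves that contain only zeros and whose size lies in $[k/p,(k+1)/p)$. Let $V_k'$ be their union.

After growing the tree, keep all the ones, and keep each zero independently with probability $p$. A binomial variable is at least the integer part of its mean with probability at least $1/2$. So each leaf counted by $\ell_k'$ retains at least $k$ points with probability at least $1/2$.

The expected number of points kept is at most $2ps$. Given which points are kept and their positions, their responses are independent. Each is zero with probability
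$$\frac{p(1-m)}{p(1-m)+m}\le\frac23 .$$
Lemma 3 (ii), applied to the points kept, gives $\mathbb E\ell_k'\le Cps\,(2/3)^{k/D}$. By Lemma 4 (i),
$$\mathbb E\mu(V_k')\le C(k+1)(2/3)^{k/(2D)} .$$
Multiplying by $(k+1)/p$ and summing over $k$ proves (16).

By Markov's inequality, $\bar N\le C/(\gamma p)$ with probability at least $1-\gamma$. Since $\bar S\ge m_{M,n}(\mathbf X)$, we have $\widetilde m_{M,n}(\mathbf X)\ge m_{M,n}(\mathbf X)/\bar N$. Together with (15), this gives a lower bound of order $p^2$. For $K$ large enough, all four bounds of the theorem hold with limiting probability at least $1-4\gamma$. Replacing $\gamma$ by $\gamma/4$ completes the proof. ∎
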